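# Sharp Bounds on the Saving from Minimax Estimation of a Normal Mean When the Unknown Covariance Matrix Has a Known Lower Bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A $p$-variate normal vector $x$ ($p\ge3$) with unknown mean $\theta$ and unknown covariance matrix $\Sigma$ is observed, together with an independent Wishart matrix on $n\ge0$ degrees of freedom. The loss is quadratic with known matrix $Q$, and the roots of $Q\Sigma$ are known to lie between $K>0$ and $LK$, where $L\le\infty$. We study the largest $c$ for which one estimator improves on the expected quadratic error of $x$ by at least $cK^2/(\theta'Q\theta+\operatorname{tr}Q\Sigma)$ at every parameter point.

For $L\le p/2$ we find $c$ exactly, for all $n$ and $p$, and give an estimator attaining it. For larger $L$ the same formula is correct to within $8p$. If only the lower bound is known and $p\to\infty$, then $c$ is asymptotically the fraction $0$, $3/4$ or $1$ of the James–Stein value $(p-2)^2$, according as $n=0$, $n=1$ or $n\ge2$.

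For $n=1$ we also find, in order of magnitude, how crude the lower bound may be. Suppose that minimaxity is required whenever the roots are at least $K\le1$. The saving of the best multiple of $x$ can be matched asymptotically, uniformly over $\theta$ and over roots in $[1,2]$, if $Kp^{1/3}\to\infty$. No fixed fraction of it can be guaranteed if $Kp^{1/3}\to0$.

AMS Subject classification: Primary 62C20; secondary 62H12, 62J07.

Key words and phrases: Multivariate normal mean, unknown covariance matrix, singular Wishart matrix, quadratic loss, minimax estimator, information inequality.

## 1. INTRODUCTION

Suppose that we observe independent

$$x\sim N_p(\theta,\Sigma),\qquad W\sim\mathcal W_p(n,\Sigma),\tag{1}$$

where $p\ge3$, and $\theta$ and $\Sigma>0$ are unknown. Every integer $n\ge0$ is allowed, so that $W$ is singular if $n<p$ and is zero if $n=0$. A normal sample of size $n+1$ reduces to (1), with $x$ the sample mean.

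An estimator $\delta$ of $\theta$ incurs the loss $(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma)$, with $Q>0$ known. The estimator $x$ is minimax with constant risk. Hence $\delta$ is minimax over a class of covariance matrices exactly when its *saving*

$$S(\theta,\Sigma)=\operatorname{tr}(Q\Sigma)-E[(\delta-\theta)'Q(\delta-\theta)]\tag{2}$$

is nonnegative for all $\theta$ and all $\Sigma$ in the class.

Write $ch_1\ge\dots\ge ch_p$ for ordered characteristic roots. Gleser [9] showed that $x$ can be improved upon when $n>p$ and a positive lower bound for $ch_p(Q\Sigma)$ is known. Berger, Bock, Brown, Casella and Gleser [2], Gleser [10, 11], and Berger and Haff [3] then found minimax estimators that need no such bound, again for nonsingular $W$. [For known $\Sigma$, see Berger [1] and Bock [5].] Chételat and Wells [7] treated singular $W$ with $n\ge3$, but for the invariant loss $Q=\Sigma^{-1}$; see also the correction [8]. For known $Q$ and large $p$, Wang, Tong, Cao and Miao [14] approached the best linear shrinkage asymptotically, without establishing minimaxity. As far as we know, this literature does not determine how large a saving can be guaranteed, or how that amount depends on $n$ and on what is known about $\Sigma$. These are the questions taken up here.

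We assume that, for known $K>0$ and $1\le L\le\infty$,

$$K\le ch_p(Q\Sigma)\le ch_1(Q\Sigma)\le LK.\tag{3}$$

The model of [9] is the case $L=\infty$. When $L=1$, the estimator of James and Stein [12] satisfies

$$S(\theta,\Sigma)\ge\frac{cK^2}{\theta'Q\theta+\operatorname{tr}(Q\Sigma)}\tag{4}$$

with $c=(p-2)^2$. In general, let $c_n(p,L)$ be the supremum of those $c$ for which some estimator, of any form, satisfies (4) for all $\theta$ and all $\Sigma$ obeying (3).

Our estimators are built from the form

$$\delta(x,W)=x-\frac{\alpha}{x'Qx}\,x+\frac{t}{x'Qx}\Big(WQx-\frac{x'QWQx}{x'Qx}\,x\Big).\tag{5}$$

This is James–Stein shrinkage plus a correction that is $Q$-orthogonal to $x$. Put

$$G(\ell)=(p-1-\ell)^2+n(p-1)\frac{(\ell-1)^2}{\ell},\tag{6}$$

and let $\ell^*$ minimize this strictly convex function over $1\le\ell\le L$. Section 2 establishes the following.

THEOREM 1. *Let $p\ge3$, $n\ge0$ and $1\le L\le\infty$.*

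(i) *We have $c_n(p,L)\le G(\ell^*)$. If $L\le p/2$ or $n=0$, then*

$$c_n(p,L)=G(\ell^*),$$

*and this value is attained by (5) with $\alpha=(p-1-\ell^*)K$ and $t=1-1/\ell^*$.*

(ii) *If $p\ge8$, then*

$$c_1(p,\infty)\ge\tfrac34(p-5)(p-7),\qquad c_n(p,\infty)\ge(p-5)(p-7)\quad(n\ge2).$$

*For $n=1$ the bound is achieved by (5) with $t=(p-5)(p-7)K^2/v^2$ and $\alpha=tv/2$, where $v=\operatorname{tr}(QW)-x'QWQx/x'Qx$.*

(iii) *In all cases $G(\ell^*)-8p\le c_n(p,L)\le G(\ell^*)$. Moreover,*

$$\lim_{p\to\infty}\frac{c_n(p,\infty)}{(p-2)^2}=\begin{cases}0,&n=0,\\ 3/4,&n=1,\\ 1,&n\ge2.\end{cases}$$

To interpret (iii), take $Q=I$, and regard the error as white noise of known variance $K$ plus an arbitrary correlated normal disturbance. In high dimension, two observations secure three quarters of the James–Stein constant against every such disturbance, and no more. Three observations secure all of it. The construction in [9] needs at least $p+2$ observations.

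For $n=0$ the theorem gives $c_0(p,L)=(p-1-L)_+^2$. This is positive just when every $\Sigma$ allowed by (3) meets Bock's [5] condition $\operatorname{tr}(Q\Sigma)>2ch_1(Q\Sigma)$.

The guarantee (4) is weak when $K$ lies far below the true roots. In Section 3 we show that a suitable minimax estimator loses almost nothing through a cautious choice of $K$, up to a threshold, and we determine the order of that threshold for $n=1$.

Two of our tools have earlier sources. Lemma 1 adapts the relation between Bayes risk and Fisher information used by Brown [6] and Bickel [4], and applies it with Stein's [13] harmonic prior. Lemma 2 is a version, for a single Wishart degree of freedom, of the seed function method of Gleser [11].

## 2. PROOF OF THEOREM 1

The transformation $x\mapsto Q^{1/2}x$, $W\mapsto Q^{1/2}WQ^{1/2}$ reduces the problem to $Q=I$, which we assume in all proofs. Write $W=\sum_{i=1}^ny_iy_i'$, with $y_i$ independent $N(0,\Sigma)$. Estimators may be allowed to depend on the $y_i$, because conditioning on the sufficient statistic $(x,W)$ does not increase risk.

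Put $q=p-1$. Given a unit vector $e$ and a vector $y$, write

$$\gamma=e'y,\qquad y_\perp=y-\gamma e,\qquad v=|y_\perp|^2,\qquad k=|y|^2=\gamma^2+v.$$

We shall repeatedly use the following consequence of Jensen's inequality:

$$E|x|^{-2}\ge(|\theta|^2+\operatorname{tr}\Sigma)^{-1}.\tag{7}$$

**The upper bound.** We use priors under which a characteristic vector of $\Sigma$ points approximately along $\theta$.

Let $\Lambda$ be a diagonal matrix, possibly random, whose diagonal entries lie in a compact subinterval of $(0,b]$. For a unit vector $e$, let $\nu_e$ be the law of $\Gamma\Lambda\Gamma'$, where $\Gamma$ is independent of $\Lambda$ and uniform among orthogonal matrices with first column $e$. With $f_\Sigma$ the density of $Y=(y_1,\dots,y_n)$, put

$$f(e,Y)=\int f_\Sigma(Y)\,\nu_e(d\Sigma),\qquad A(e,Y)=\int\Sigma f_\Sigma(Y)\,\nu_e(d\Sigma).$$

Regard these as smooth functions of $z\ne0$ through $e=z/|z|$. Define the vector $s(e,Y)$ by

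$$\operatorname{div}_z\big(|z|^{2-p}A\big)=|z|^{1-p}f\,s,\tag{8}$$

where the divergence is taken row by row.

Fix a smooth function $w$ supported in $[1,2]$ with $\int w^2=1$, and put $w_j(\cdot)=j^{-1/2}w(\cdot/j)$. Let $\phi_b$ be the $N(0,bI)$ density. Let $E_j$ denote expectation under the following law of $(z,x,Y)$:

- $\log|z|$ has density $w_j^2$, and $e=z/|z|$ is independent of it and uniform;
- given $z$, the pair $(x,Y)$ has density $\phi_b(x-z)f(e,Y)$.

The law of $(e,Y)$ does not depend on $j$, so we omit the subscript in $E|s|^2$.

LEMMA 1. *Let $\delta=x+g(x,Y)$ satisfy $S\ge c/(|\theta|^2+\operatorname{tr}\Sigma)$, with $c\ge0$, for all $\theta$ and all $\Sigma$ in the supports of the $\nu_e$. Put $\tilde g=|z|g$. Then there are random vectors $r_j$ with $E_j|r_j|^2\to0$ such that*

$$E_j\big[2\tilde g'(s+r_j)-|\tilde g|^2\big]\ge\frac{c}{1+pb\exp(-2j)}.\tag{9}$$

*Consequently*

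$$c\le E|s|^2,\qquad \limsup_jE_j|\tilde g|^2\le4E|s|^2.\tag{10}$$

*Proof.* Let $\pi(z)$ be $|z|^{2-p}w_j^2(\log|z|)$ divided by the area of the unit sphere. Thus $|z|^{-2}\pi(z)$ is the density of $z$ under $E_j$. Form a finite prior measure by giving $z$ the weight $\pi$, drawing $\Sigma$ from $\nu_e$, and then drawing $\theta$ from $N(z,bI-\Sigma)$. Let $\bar S$ be the integral of $S$ against this measure.

Given $(z,\Sigma)$, the mean of $|\theta|^2+\operatorname{tr}\Sigma$ is $|z|^2+pb$. Also $\log|z|\ge j$ on the support of $\pi$. By Jensen's inequality, $\bar S$ is therefore at least the right side of (9).

Since $S\ge0$, we have $E_{\theta,\Sigma}|g|^2\le4\operatorname{tr}\Sigma$. This gives $E_j|\tilde g|^2<\infty$ and justifies the changes of order below. Given $(z,\Sigma)$, the vector $x$ is $N(z,bI)$ and independent of $Y$, and the conditional mean of $\theta-x$ given $(x,Y)$ is $\Sigma(z-x)/b$. As $S=E[2g'(\theta-x)-|g|^2]$, integration by parts in $z$ yields

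$$\begin{aligned}\bar S&=\iiint\big[-2g'A\nabla_z\phi_b(x-z)-|g|^2f\phi_b(x-z)\big]\pi\,dz\,dx\,dY\\&=\iiint\big[2g'\operatorname{div}_z(\pi A)-|g|^2f\pi\big]\phi_b(x-z)\,dz\,dx\,dY.\end{aligned}$$

By (8), $\operatorname{div}_z(\pi A)=|z|^{-1}\pi f\,(s+r_j)$, where $r_j=2(\dot w_j/w_j)Ae/f$ and the dot denotes a derivative. So $\bar S$ equals the left side of (9). Because $|Ae|\le bf$,

$$E_j|r_j|^2\le4b^2j^{-2}\int\dot w^2\to0.$$

The left side of (9) is at most $E_j|s+r_j|^2$, which gives the first part of (10). It is also nonnegative, and the Cauchy–Schwarz inequality then gives the second part. ∎

Take $\Lambda=\operatorname{diag}(\ell,\rho,\dots,\rho)$, so that $\nu_e$ is concentrated at $\rho I+(\ell-\rho)ee'$. We have $\operatorname{div}_z(ee')=qe/|z|$ and

$$\nabla_z\log f=|z|^{-1}(\rho^{-1}-\ell^{-1})\sum_i\gamma_iy_{i\perp}.$$

Hence (8) gives

$$s=(\ell-q\rho)e+(1-\rho/\ell)\sum_{i=1}^n\gamma_iy_{i\perp}.\tag{11}$$

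For the rest of this section we rescale so that $K=1$. With $\rho=1$ and $\ell=\ell^*$, the two terms of (11) are orthogonal, and $E|\sum_i\gamma_iy_{i\perp}|^2=nq\ell^*$. Thus $E|s|^2=G(\ell^*)$, and (10) proves that $c_n(p,L)\le G(\ell^*)$.

**Attainment of the bound.** Now let $e=x/|x|$, $\alpha=q-\ell^*$ and $t=1-1/\ell^*$. The estimator (5) is $x+g$, where

$$g=|x|^{-1}\big[-\alpha e+t(I-ee')We\big].$$

The Jacobian matrix of $g$ is $|x|^{-2}$ times

$$-\alpha(I-2ee')+t\big[W-2Wee'-2ee'W-(e'We)(I-4ee')\big].$$

Partition $\Sigma$ in an orthonormal basis whose first vector is $e$. Call the blocks $\sigma_{11}$, $\sigma_{21}$, $\Sigma_{22}$, and let $\mu_1\ge\dots\ge\mu_q$ be the roots of $\Sigma_{22}$. Then $EW=n\Sigma$ and

$$E\big[|(I-ee')We|^2\mid x\big]=n\sigma_{11}\sum_i\mu_i+n(n+1)|\sigma_{21}|^2.$$

Stein's [13] identity $E[(x-\theta)'g]=E\operatorname{tr}(\Sigma\nabla g)$ applies, since $p\ge3$. It gives $S=E[|x|^{-2}\psi(e)]$, where

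$$\begin{aligned}\psi={}&-\alpha^2-2\alpha\sigma_{11}+\sum_{i=1}^q\Big\{\big[2\alpha+nt(2-t)\sigma_{11}\big]\mu_i-2nt\mu_i^2\Big\}\\&+nt\big[4-(n+1)t\big]|\sigma_{21}|^2.\end{aligned}\tag{12}$$

Since $\dot G(1)<0$ and $\ell^*$ minimizes $G$ on $[1,L]$,

$$\dot G(\ell^*)=-2\alpha+nqt(2-t)\le0.\tag{13}$$

In particular $\alpha\ge0$ and $nt\le2$, so the last term of (12) is nonnegative.

By (3), $\sigma_{11}$ and all the $\mu_i$ lie in $[1,L]$. The $i$th summand in (12) exceeds its value at $\mu_i=1$ by

$$(\mu_i-1)\big[2\alpha+nt(2-t)\sigma_{11}-2nt(\mu_i+1)\big].$$

This is nonnegative if $n=0$. It is also nonnegative if $L\le p/2$, because (13) then gives

$$2\alpha+nt(2-t)\sigma_{11}\ge ntp(2-t)\ge ntp(1+1/L)\ge2nt(L+1).$$

Setting every $\mu_i=1$ and dropping the last term of (12), we obtain

$$\psi\ge G(\ell^*)+\dot G(\ell^*)(\sigma_{11}-\ell^*)\ge G(\ell^*).$$

The last step is the first order condition for a minimum on $[1,L]$. With (7), this proves (i).

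**Removal of the upper bound on the roots.** The terms $-2nt\mu_i^2$ in (12) show that constant $\alpha$ and $t>0$ will not do when $L=\infty$ and $n\ge1$. The next identity gives a risk formula from which $\Sigma$ is absent.

For a function $H(\gamma,k)$, let $\nabla H$ be its gradient in $y$ with $e$ fixed. Put

$$DH=v\,\frac{\partial H}{\partial\gamma}-\gamma H,$$

where the partial derivative is taken with $k$ fixed.

LEMMA 2. *Let $y\sim N(0,\Sigma)$ be independent of $x$, and let $e=x/|x|$. Suppose that $H$ is continuous and piecewise smooth on $\{\gamma^2\le k\}$, and that $H$ and its first derivatives are bounded by a polynomial in $k$. Then*

$$E\big[|x|^{-1}(x-\theta)'\nabla H\big]=E\big[|x|^{-2}DH\big].$$

*Proof.* The vector field $y'\nabla_x-(x-\theta)'\nabla_y$ has zero divergence. It annihilates the joint density of $(x,y)$, because $\Sigma^{-1}$ is symmetric. Apply it to $F=H/|x|$ and integrate by parts over $|x|>\epsilon$. The boundary term is $O(\epsilon^{p-2})$, so

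$$E[(x-\theta)'\nabla_yF]=E[y'\nabla_xF].$$

Finally, $y'\nabla_x\gamma=v/|x|$ and $y'\nabla_x|x|=\gamma$, so that $y'\nabla_xF=|x|^{-2}DH$. ∎

For $a>0$ and $u=1/(a+v)$, differentiation gives

$$D(\gamma u)=vu+\gamma^2u-2a\gamma^2u^2,\qquad\nabla(\gamma u)=ue-2\gamma u^2y_\perp.\tag{14}$$

Let $p\ge8$ and $2\beta=(q-4)(q-6)$. For $j\in\{1,2\}$ with $j\le n$, consider

$$\delta_j=x-\frac{\beta}{|x|}\sum_{i=1}^j\Big(\frac{e}{v_i}-\frac{2\gamma_iy_{i\perp}}{v_i^2}\Big).$$

When $n=1$, $\delta_1$ is the estimator named in (ii).

Apply Lemma 2 and (14) to each summand, with $a+v_i$ in place of $v_i$, and let $a\downarrow0$. The inverse moments computed below are bounded uniformly in $e$, so dominated convergence applies. As $y_1$ and $y_2$ are independent, we find that $S=E[|x|^{-2}\psi_j(e)]$, where

$$\begin{aligned}\psi_j={}&2j\beta\big(1+E[\gamma^2v^{-1}]\big)-j\beta^2E\big[v^{-2}+4\gamma^2v^{-3}\big]\\&-j(j-1)\beta^2\Big\{(Ev^{-1})^2+4\big|E[\gamma y_\perp v^{-2}]\big|^2\Big\}.\end{aligned}\tag{15}$$

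The expectations in (15) are over $y$, with $e$ fixed.

By (3), we may write $y$ as the sum of $y^0\sim N(0,\Sigma-I)$ and an independent standard normal vector. Given $y^0$, the variables $\gamma$ and $y_\perp$ are independent. Also $v$ is then distributed as $\chi^2_N$, where $N=q+2J$ and $J$ is Poisson with mean $|y^0_\perp|^2/2$, independent of $\gamma$. Therefore $Ev^{-2}\le1/[(q-2)(q-4)]$, and

$$E[\gamma^2v^{-1}]=E\frac{\gamma^2}{N-2},\qquad E[\gamma^2v^{-3}]=E\frac{\gamma^2}{(N-2)(N-4)(N-6)}.$$

For the last term of (15) we use two standard identities, conditionally on $y^0$:

$$E[y_\perp h(v)]=y^0_\perp\,Eh(\chi^2_{N+2}),\qquad |y_\perp^0|^2Eh(J)=E[2Jh(J-1)].$$

Together with Jensen's inequality they give

$$\big|E[\gamma y_\perp v^{-2}]\big|^2\le E\frac{\gamma^2|y_\perp^0|^2}{N^2(N-2)^2}=E\frac{\gamma^2(N-q)}{(N-2)^2(N-4)^2}.$$

The terms of (15) that contain $\gamma$ thus sum to at least

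$$2j\beta\,E\left\{\frac{\gamma^2}{N-2}\left[1-\frac{(q-4)(q-6)}{(N-4)(N-6)}\Big(1+\frac{(N-q)(N-6)}{(N-2)(N-4)}\Big)\right]\right\}.$$

With $\zeta=(N-q)/(N-4)$, the quantity in square brackets is at least $1-(1-\zeta)(1+\zeta)\ge0$. It follows that

$$\psi_j\ge2j\beta-j^2\beta^2Ev^{-2}\ge2\beta\,(j-j^2/4).$$

Since $2\beta=(p-5)(p-7)$, this and (7) prove (ii).

For the inequality in (iii) we may assume that $n\ge1$ and $L>p/2$. We may also assume that $p\ge8$, since otherwise $G(\ell^*)\le(p-2)^2\le8p$. If $n=1$, then $G(\ell^*)\le G(q/2)\le\frac34q^2$. If $n\ge2$, then $G(\ell^*)\le G(1)=(q-1)^2$. Each of these exceeds the corresponding bound in (ii) by less than $8p$, and $c_n(p,L)\ge c_n(p,\infty)$. The same bounds, with $c_0(p,\infty)=0$, give the three limits. Theorem 1 is proved. ∎

## 3. THE CASE WHERE THE LOWER BOUND IS CRUDE

We now take $L=\infty$ and allow the true roots to be much larger than $K$. A natural standard of comparison is the best scalar multiple of $x$, chosen with knowledge of $\theta$ and $\Sigma$. Its saving is

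$$S_0(\theta,\Sigma)=\frac{[\operatorname{tr}(Q\Sigma)]^2}{\theta'Q\theta+\operatorname{tr}(Q\Sigma)}.$$

Fix $\sigma\ge K$ and $\lambda$ with $2\sigma\le\lambda\le p\sigma$. Let $\mathcal B$ be the class of $\Sigma$ for which all roots of $Q\Sigma$ lie in $[\sigma,\lambda]$ and $\operatorname{tr}(Q\Sigma)\le3p\sigma$. Let $\eta^*$ be the supremum of those $\eta\ge0$ for which some estimator satisfies, for all $\theta$,

$$S\ge0\ \text{ whenever }ch_p(Q\Sigma)\ge K,\qquad S\ge\eta S_0\ \text{ whenever }\Sigma\in\mathcal B.\tag{16}$$

Theorem 1, applied with $L=1$ and with $\sigma$ in place of $K$, shows that $\eta^*\le1$. Below, $C$ denotes an absolute constant that may change from line to line.

THEOREM 2. *Let $p\ge3$ and $n=1$, let $K,\sigma,\lambda$ be as above, and put $\omega=\lambda\sigma^2/(pK^3)$. Then*

$$1-C\omega^{1/4}\le\eta^*\le C\omega^{-1/4}.$$

*The lower bound holds for every $n\ge1$.*

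If $\sigma=1$ and $\lambda=2$, then $\mathcal B$ is the class with all roots in $[1,2]$. For $n=1$ we conclude that $\eta^*\to1$ if $Kp^{1/3}\to\infty$, and that $\eta^*\to0$ if $Kp^{1/3}\to0$.

The lower bound will follow from a result whose hypothesis is weaker than (3), and whose constants do not involve $p$.

THEOREM 3. *Let $p\ge3$, $n\ge1$ and $a>0$. There is an estimator, depending on $a$, with the following property. If*

$$ch_3(Q\Sigma)+\dots+ch_p(Q\Sigma)\ge25a\tag{17}$$

*and $T=\operatorname{tr}(Q\Sigma)$, then for all $\theta$,*

$$S(\theta,\Sigma)\ge\frac1{\theta'Q\theta+T}\max\left\{\frac{a^2}{15},\ T^2\Big(1-\frac a{2T}-10^9\,\frac{ch_1(Q\Sigma)\,T^2}{a^3}\Big)\right\}.$$

Taking $a=(p-2)K/25$ shows that $c_n(p,\infty)>0$ for $n\ge1$ also in the dimensions $3\le p\le7$, which Theorem 1(ii) leaves out.

*Proof of Theorem 3.* Rescale so that $a=1$. Let $y=y_1$, $e=x/|x|$ and $u=1/(1+v)$. We first show that, for each fixed $e$,

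$$Eu\le\tfrac18,\qquad E[\gamma^2u^2]\le\tfrac13E[\gamma^2u].\tag{18}$$

With $\mu_i$ as in Section 2, interlacing and (17) give $\mu_2+\dots+\mu_q\ge25$. For $\tau\ge0$ put

$$M(\tau)=E\exp(-\tau v)=\prod_i(1+2\tau\mu_i)^{-1/2}.$$

We claim that

$$-\frac{\dot M(\tau)}{M(\tau)}=\sum_{i=1}^q\frac{\mu_i}{1+2\tau\mu_i}\ge\frac{25}{1+25\tau}.$$

If $\mu_1\le25/2$, this holds because every denominator is at most $1+25\tau$. Otherwise the first term and the sum of the other terms are each at least half of the right side, because $\mu/(1+2\tau\mu)$ is increasing and subadditive in $\mu$.

Thus $(1+25\tau)M(\tau)$ is nonincreasing. So is $(1+25\tau)E[\gamma^2\exp(-\tau v)]$, since

$$E[\gamma^2\exp(-\tau v)]=M(\tau)\,e'\big[\Sigma^{-1}+2\tau(I-ee')\big]^{-1}e.$$

Now $u=\int_0^\infty\exp(-\tau-\tau v)\,d\tau$ and $u^2=\int_0^\infty\tau\exp(-\tau-\tau v)\,d\tau$. The measure $\exp(-\tau)(1+25\tau)^{-1}d\tau$ has total mass

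$$I_0=\tfrac1{25}\exp(\tfrac1{25})\int_{1/25}^\infty\tau^{-1}\exp(-\tau)\,d\tau,$$

which lies between $0.109$ and $0.112$ by the series for the exponential integral. The first monotonicity gives $Eu\le I_0<1/8$. The second, with Chebyshev's inequality for oppositely monotone functions under this measure, gives

$$\frac{E[\gamma^2u^2]}{E[\gamma^2u]}\le\frac1{I_0}\int_0^\infty\frac{\tau\exp(-\tau)}{1+25\tau}\,d\tau=\frac{1-I_0}{25I_0}<\frac13.$$

This proves (18).

We next define the estimator. Put $\varepsilon=1/10$ and

$$m=(1+\gamma^2u)^{1/2}=[(1+k)u]^{1/2},\qquad h=\max\{-\varepsilon^3,\min(\gamma k,\varepsilon^3)\}.$$

Take

$$\delta=x-|x|^{-1}\nabla H,\qquad H=\varepsilon\gamma u+mh.\tag{19}$$

By Lemma 2,

$$S=E\big[|x|^{-2}(2DH-|\nabla H|^2)\big].$$

Let $\mathbf 1$ be the indicator of the event $|\gamma|k\le\varepsilon^3$. On this event $|\gamma|\le\varepsilon$ and $\gamma^2k\le\varepsilon^4$, since $\gamma^2\le k$.

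From $\partial m/\partial\gamma=\gamma um$ and $vu=1-u$ we obtain

$$D(mh)=vmk\mathbf 1-\gamma umh\ge vk\mathbf 1-\varepsilon^3m^2.$$

Next, $\nabla m=\gamma u(e-\gamma uy_\perp)/m$, so that $|\nabla m|\le|\gamma|u\le m$. By (14) and $4vu^2\le1$, we also have $|\nabla(\gamma u)|\le m$. Since $\nabla h=(ke+2\gamma y)\mathbf 1$,

$$|\nabla H-ke\mathbf 1|\le\varepsilon m+\varepsilon^3m+\big[(m-1)k+2m|\gamma||y|\big]\mathbf 1\le2\varepsilon m.$$

Where $\mathbf 1=1$ we have $v\ge k-\varepsilon^2$ and $2\varepsilon^2+4\varepsilon m\le\frac12$. Combining these facts with (14) gives

$$2DH-|\nabla H|^2\ge2\varepsilon(1-u+\gamma^2u-2\gamma^2u^2)-(2\varepsilon^3+4\varepsilon^2)m^2+(k^2-k/2)\mathbf 1.$$

Take expectations with $e$ fixed. By (18), the first two terms on the right together contribute at least

$$0.2\big(\tfrac78+\tfrac13E[\gamma^2u]\big)-0.042\big(1+E[\gamma^2u]\big)\ge0.133.$$

As $k^2-k/2\ge-1/16$, the total is at least $1/15$.

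For the other bound, Hölder's and Minkowski's inequalities and $E(\chi_1^2)^5=945$ give $E[\gamma^2k^4]\le945\,ch_1(\Sigma)T^4$. Hence

$$E[(k^2-k/2)\mathbf 1]\ge Ek^2-\tfrac12T-\varepsilon^{-6}E[\gamma^2k^4]\ge T^2-\tfrac12T-10^9ch_1(\Sigma)T^4.$$

Both bounds hold for every $e$, and (7) finishes the proof. ∎

*Proof of Theorem 2.* The lower bound is trivial if $\omega>1$. If $\omega\le1$, apply Theorem 3 with $a=\omega^{1/4}pK/75$. Then $25a\le(p-2)K$, so $S>0$ whenever $ch_p(\Sigma)\ge K$. On $\mathcal B$ we have $a/T\le\omega^{1/4}$ and $ch_1(\Sigma)T^2/a^3\le C\omega^{1/4}$. This proves the lower bound.

For the upper bound we may assume that $\omega\ge1$. Let $\delta=x+g$ satisfy (16), and put $b=p\sigma$, so that $\omega=\lambda b^2/(pK)^3$. We apply Lemma 1 twice with this $b$, taking

$$\Lambda_1=\operatorname{diag}(\lambda,\rho,\dots,\rho),\qquad\Lambda_2=\operatorname{diag}(b,b,K,\dots,K),$$

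where $\rho$ is uniform on $[\sigma,2\sigma]$. Write $f_i$, $s_i$ and $E^{(i)}_j$ for the objects belonging to $\Lambda_i$. Here again $e=z/|z|$.

The first family lies in $\mathcal B$, and the second satisfies $ch_p(\Sigma)\ge K$. We shall see that minimaxity on the second family forces $g$ to be small on most of the data produced by the first.

**Step 1: the second family.** Its members are $\Sigma=KI+(b-K)\Pi$, where $\Pi$ projects onto a uniformly chosen plane containing $e$. Thus $A=Kf_2I+(b-K)A_0$, where $A_0$ is the average of $\Pi f_\Sigma(y)$ over these planes.

Giving $z$ the weight $|z|^{2-p}dz$ and then choosing the plane is equivalent, up to a constant factor, to choosing a uniform plane through the origin and giving $z$ Lebesgue measure on it. For a smooth $\varphi$ of compact support, $\Pi\nabla\varphi$ integrates to zero over the plane. Hence $\operatorname{div}_z(|z|^{2-p}A_0)=0$, and

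$$s_2=K\big[(2-p)e+|z|\nabla_z\log f_2\big].$$

Put $\kappa=K^{-1}-b^{-1}$ and $\xi=|(I-\Pi)y|^2/v$. For fixed $e$ and $y$, the law of $\xi$ under the uniform choice of plane depends on neither $e$ nor $y$. The density $f_2$ is a constant multiple of the corresponding average of

$$\exp\{-k/(2b)-\kappa(k-\gamma^2)\xi/2\}.$$

Consequently

$$|z|\nabla_z\log f_2=\kappa\gamma y_\perp E[\xi\mid e,y].$$

In the joint distribution of the plane and $y$, we have $v=bZ^2+KV$ and $\xi v=KV$. Here $\gamma\sim N(0,b)$, $Z\sim N(0,1)$ and $V\sim\chi^2_{p-2}$ are independent. Bounding the density of $Z$ by its maximum gives

$$E[(bZ^2+KV)^{-1}\mid V]\le(\pi/2)^{1/2}(bKV)^{-1/2}.$$

Also $EV^{3/2}\le p^{3/2}$, $K\kappa\le1$ and $pK\le b$. By Jensen's inequality,

$$E^{(2)}|s_2|^2\le(pK)^2+bK^2E\frac{V^2}{bZ^2+KV}\le3b^{1/2}(pK)^{3/2}.$$

Since $S\ge0$ on this family, (10) yields

$$\limsup_jE^{(2)}_j|\tilde g|^2\le12\,b^{1/2}(pK)^{3/2}.\tag{20}$$

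**Step 2: comparison of the two families.** Let $\mathcal F$ be the event $v\ge2pK$. Under either family, given $e$, the vector $y_\perp$ is independent of $\gamma$ and is spherically symmetric in the orthogonal complement of $e$. So $f_1/f_2$ is the ratio of the densities of $\gamma$, which is at most $(b/\lambda)^{1/2}$, times the ratio $d_1/d_2$ of the densities of $v$.

The density of $bZ^2$ is decreasing, and $P(V<2p)\ge\frac12$. Hence on $\mathcal F$,

$$d_2(v)\ge\tfrac12(2\pi bv)^{-1/2}\exp\{-v/(2b)\}.$$

Under the first family $v=\rho U$, with $U\sim\chi_q^2$ independent of $\rho$. Thus $d_1(v)=E[(\sigma U)^{-1};\ \sigma U\le v\le2\sigma U]$, and

$$\begin{aligned}v^{1/2}\exp\{v/(2b)\}\,d_1(v)&\le(2/\sigma)^{1/2}E[U^{-1/2}\exp(U/p)]\\&=(2/\sigma)^{1/2}(1-2/p)^{-(p-2)/2}EU^{-1/2}\le Cb^{-1/2}.\end{aligned}$$

The last step uses $EU^{-1/2}=EU^{1/2}/(q-1)\le q^{1/2}/(q-1)$.

We conclude that $f_1\le C(b/\lambda)^{1/2}f_2$ on $\mathcal F$. The laws defining $E^{(1)}_j$ and $E_j^{(2)}$ differ only in the factor $f_i$. Therefore (20) implies

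$$\limsup_jE_j^{(1)}\big[|\tilde g|^2;\mathcal F\big]\le Cb^2\omega^{-1/2}.\tag{21}$$

**Step 3: the first family.** The vector $s_1$ is a weighted average over $\rho$ of the vectors (11) with $\ell=\lambda$. Thus $|s_1|^2\le4b^2+\gamma^2v$, and

$$E^{(1)}|s_1|^2\le6b^2,\qquad E^{(1)}\big[|s_1|^2;\mathcal F^c\big]\le6b^2P(U<2pK/\sigma).$$

For $\tau>0$, Markov's inequality applied to $\exp(-U/\tau)$ gives

$$P(U<\tau)\le3(1+2/\tau)^{-q/2}\le3\tau/q.$$

Hence $P(U<2pK/\sigma)\le9K/\sigma\le9\omega^{-1/3}$, where the last inequality uses $\lambda\le p\sigma$.

On this family $\operatorname{tr}\Sigma\ge b$, so (9) holds with $c=\eta b^2$. On $\mathcal F$, bound the integrand in (9) by $2|\tilde g||s_1+r_j|$. On $\mathcal F^c$, bound it by $|s_1+r_j|^2$. Letting $j\to\infty$, and using (21) and the Cauchy–Schwarz inequality, we obtain

$$\eta b^2\le Cb^2\omega^{-1/4}+Cb^2\omega^{-1/3}.$$

Since $\omega\ge1$, the theorem follows. ∎

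The numerical constants in Theorem 3 were chosen to keep the proof short, and in its present form the estimator (19) is of asymptotic interest only.

Two questions are not settled here. For $n\ge1$ and $L>p/2$ we have located $c_n(p,L)$ only to within $8p$. The upper bound in Theorem 2 has been proved only for $n=1$. We expect that a much smaller $K$ suffices when $n=2$, but we have not determined the threshold in that case.
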